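# Cycling and rigidity for saddle functions on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a finite concave–convex function with a saddle point on a product of two Hadamard manifolds. We prove that each descent–ascent trajectory is asymptotic to a rotation of a flat convex set, and we determine the largest possible number of frequencies. If the manifolds and the function are real analytic, this number is at most the dimension of the Euclidean de Rham factor of either manifold. Hence, when one of the manifolds has no Euclidean factor, analytic problems cannot cycle: the trajectories converge, and so does the proximal point algorithm with arbitrary nonsummable steps. The condition on the manifolds is necessary, and the conclusion fails for $C^\infty$ functions. On symmetric spaces of noncompact type, convergence holds for all analytic monotone vector fields that have a singularity and grow subexponentially.

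## 1. *Introduction*

Minimization and minimax problems both amount to finding a zero of a monotone operator [**21**], but they behave differently under iteration. Let $A$ be a maximal monotone operator on $\mathbb R^m$ that has a zero. Consider the inclusion $z'\in-A(z)$ and its implicit discretization, the proximal point algorithm [**22**]
$$0\in A(z_{n+1})+\lambda_n(z_{n+1}-z_n).$$
If $A$ is a subdifferential, then the trajectories converge [**7**], and the iterates converge as soon as $\sum\lambda_n^{-1}=\infty$. For a general operator one needs $\sum\lambda_n^{-2}=\infty$ (see [**5**]).

The difference is already visible for the saddle function $L(x,y)=xy$. Its trajectories are circles, and the explicit descent–ascent method of Arrow, Hurwicz and Uzawa [**1**] spirals away from the solution. Dafermos and Slemrod [**10**] showed that a contraction semigroup acts isometrically on its limit sets. Holding and Lestas [**13**] proved that the limiting motions of a smooth saddle function on a Euclidean space solve a linear equation.

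Monotone vector fields on manifolds were introduced by Németh [**20**], and Ferreira and Oliveira [**11**] studied proximal minimization on Hadamard manifolds. Li, López and Martín-Márquez [**19**] developed the theory of maximal monotone vector fields and of the algorithm
$$0\in A(z_{n+1})-\lambda_n\exp^{-1}_{z_{n+1}}z_n. \tag{1.1}$$
They attached such a field $A_L$ to each saddle function $L:M_1\times M_2\to\mathbb R$. They proved that (1.1) converges to a saddle point if one exists and $\{\lambda_n\}$ is bounded. Later work treats extragradient methods and strongly concave–convex problems [**15**, **24**], and extends the proximal point algorithm to Hadamard spaces [**8**, **16**]. These theories include Euclidean spaces, so they are subject to the restrictions that the example $xy$ imposes.

We ask how much of this example survives in curved spaces. The scarcity of affine functions on Hadamard manifolds is known as an obstacle [**17**]. We show that it also forces convergence.

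Section 2 collects background material. Section 3 adapts classical arguments to reduce the convergence problem to the study of recurrent trajectories. In Section 4 we prove that every recurrent trajectory of a saddle function is a rotation inside a flat convex set. If it has $k$ frequencies, then both $M_1$ and $M_2$ contain flat $k$-dimensional balls. In particular, if a saddle point exists and one manifold has negative curvature, each trajectory tends to a point or to a periodic orbit. We also prove an infinitesimal version for $C^4$ functions.

The main result is in Section 5. For analytic saddle functions, $k$ frequencies can occur only if $\mathbb R^k$ splits off isometrically from *both* manifolds. Suppose that one manifold has no Euclidean factor and that a saddle point exists. Then the trajectories converge, and (1.1) converges under the condition $\sum\lambda_n^{-1}=\infty$ familiar from minimization. If the curvature is bounded below, the explicit method with suitable diminishing steps converges too. No strict convexity is assumed, and arbitrary finite convex terms in the separate variables are allowed. Without analyticity, the same geometric condition confines all cycling to a compact set, provided that the set of saddle points is nonempty and bounded. These results are modelled on the flat torus and splitting theorems for groups of isometries, where analyticity plays a similar role [**2**, **18**].

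Section 6 treats general analytic monotone vector fields on symmetric spaces. The last section gives rates of convergence when neither manifold has a Euclidean factor, followed by examples that mark the limits of the theory. Smooth saddle functions can cycle on every pair of Hadamard manifolds. Analytic functions that are concave–convex on only part of the product, such as ordinary Lagrangians, can also cycle.

## 2. *Preliminaries*

All manifolds below are Hadamard manifolds of finite positive dimension. Convexity and affinity are understood along geodesics. We refer to [**6**, **23**] for the geometry.

PROPOSITION 2.1 (see [**6**, Chapter II.1 and Proposition II.2.9]). *For $p,q,w\in M$ we have*
$$\|\exp_p^{-1}q-\exp_p^{-1}w\|\leqslant d(q,w). \tag{2.1}$$
*If equality holds, the convex hull of $p,q,w$ is isometric to a Euclidean triangle, possibly degenerate.*

The function $\frac12d^2(\cdot,w)$ is smooth, with gradient $-\exp_z^{-1}w$ at $z$. If the sectional curvature is at least $-\kappa^2$, its Hessian is at most $1+\kappa d(\cdot,w)$.

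By [**14**] and the de Rham decomposition, $M=\mathbb R^{e}\times M'$, where the affine functions on $M$ are exactly the affine functions of the first coordinate. We write $e(M)=e$. Every affine function $a$ satisfies
$$a(\exp_pv)=a(p)+\langle\operatorname{grad}a(p),v\rangle,$$
and the vectors $\operatorname{grad}a(p)$ form a subspace of dimension $e(M)$.

Let $\rho(M)$ be the largest $k$ such that some Euclidean $k$-ball has a distance-preserving embedding in $M$. If $M$ has negative curvature and dimension at least two, then $e(M)=0$ and $\rho(M)=1$. If $M$ is a symmetric space of noncompact type, then $e(M)=0$ and $\rho(M)$ is its rank.

A multivalued vector field $A$ is *monotone* if
$$\langle u,\exp_z^{-1}w\rangle+\langle v,\exp_w^{-1}z\rangle\leqslant0\qquad\text{for all }u\in A(z),\ v\in A(w).$$
A point $z$ is a *singularity* if $0\in A(z)$. We consider only fields whose values are all nonempty. Such a monotone field is *maximal* if it has no proper monotone extension.

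PROPOSITION 2.2 [**19**, Proposition 3.5, Lemma 3.6, Theorem 3.7 and Section 4]. *A maximal monotone vector field with domain $M$ is locally bounded and has a closed graph. For any $\lambda_n>0$, the sequence (1.1) is well defined, and for every singularity $o$ we have*
$$d^2(z_{n+1},o)+d^2(z_{n+1},z_n)\leqslant d^2(z_n,o). \tag{2.2}$$
*A continuous single-valued monotone vector field on $M$ is maximal.*

The restriction $\lambda_n<1$ made in [**19**] is removed here by rescaling $A$ at each step.

A *saddle function* is a function $L:M_1\times M_2\to\mathbb R$ that is concave in the first variable and convex in the second. For points $z=(x,y)$ and $z'=(x',y')$ of $M=M_1\times M_2$, put
$$\Phi(z,z')=L(x,y')-L(x',y),\qquad A_L(z)=\partial(-L(\cdot,y))(x)\times\partial(L(x,\cdot))(y).$$
Then $\Phi(z,\cdot)$ is convex, $\Phi(z,z')=-\Phi(z',z)$, and
$$\langle u,\exp_z^{-1}z'\rangle\leqslant\Phi(z,z')\qquad\text{for all }u\in A_L(z). \tag{2.3}$$
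Thus $A_L$ is monotone. It has domain $M$ and is maximal by [**19**, Theorem 5.6]. Its singularities are the saddle points, that is, the points $o$ with $\Phi(o,\cdot)\geqslant0$. Tangent vectors to $M_1\times M_2$ are written $v=(v_1,v_2)$.

## 3. *Trajectories and recurrent points*

In this section, $A$ is a maximal monotone vector field with domain $M$ and at least one singularity. The arguments follow the ideas of [**3**, **10**].

A *trajectory* is a locally Lipschitz curve with $-z'(t)\in A(z(t))$ almost everywhere. By monotonicity, the distance between two trajectories is nonincreasing.

A *$\delta$-polygon* is a continuous curve made of geodesic arcs, each lasting a time at most $\delta$, such that the velocity of each arc at one of its ends belongs to $-A$.

LEMMA 3.1. *Let $c_k$ be $\delta_k$-polygons in a fixed compact set, with $\delta_k\to0$. If their domains contain a compact interval $I$, then a subsequence converges uniformly on $I$ to a trajectory.*

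*Proof.* The speeds are uniformly bounded, so a subsequence converges to a Lipschitz curve $c$. Fix $w\in M$ and $v\in A(w)$. Monotonicity at the appropriate end of each arc gives
$$\frac{d}{dt}\,\tfrac12d^2(c_k(t),w)\leqslant-\langle v,\exp_w^{-1}c_k(t)\rangle+O(\delta_k).$$
We integrate and pass to the limit. At every point where $c$ is differentiable, we obtain
$$\langle-c',\exp_c^{-1}w\rangle+\langle v,\exp_w^{-1}c\rangle\leqslant0.$$
Maximality gives $-c'\in A(c)$. □

Joining $z_n$ to $z_{n+1}$ in time $1/\lambda_n$ turns a sequence (1.1) into a polygon. By (2.2) and Lemma 3.1, each $z\in M$ is the initial point of a unique trajectory $S_tz$, $t\geqslant0$. The maps $S_t$ form a nonexpansive semigroup whose common fixed points are the singularities.

DEFINITION 3.2. The *recurrent set* $\mathcal R$ consists of the points $z$ such that $S_{t_k}z\to z$ for some sequence $t_k\to\infty$.

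PROPOSITION 3.3. *The following assertions hold.*

(i) *The set $\mathcal R$ is closed and convex, and each $S_t$ maps it isometrically into itself.*

(ii) *For each $z\in M$ there is a unique $\bar z\in\mathcal R$ such that $d(S_tz,S_t\bar z)\to0$. The convergence is uniform for $z$ in compact sets.*

(iii) *For each singularity $o$ there is a skew-symmetric operator $\Omega$ on the span of $\exp_o^{-1}\mathcal R$ such that*
$$S_tz=\exp_o(e^{t\Omega}\exp_o^{-1}z)\qquad\text{for all }z\in\mathcal R.$$
*The initial velocity $X(z)$ of this curve belongs to $-A(z)$, and*
$$\langle X(z),\exp_z^{-1}w\rangle+\langle X(w),\exp_w^{-1}z\rangle=0\qquad\text{for all }z,w\in\mathcal R. \tag{3.1}$$

*Proof.* By the Arzelà–Ascoli theorem, there are $r_k>0$ with $r_{k+1}\geqslant3r_k$ such that $S_{r_k}\to Q$ locally uniformly. Put $t_k=r_{k+1}-r_k$. Along a subsequence, $S_{t_k}\to P$ and $S_{t_k-r_k}\to Q'$. These limits commute with one another and with every $S_t$. Since $PQ=Q$ and $P=Q'Q$, we have $P^2=P$.

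The function $d(S_tz,S_tPz)$ is nonincreasing in $t$, and along $t_k$ it tends to zero locally uniformly in $z$. Since $S_tPz$ is fixed by $P$, it follows that $\mathcal R$ is the fixed point set of $P$. This set is closed and convex because $P$ is nonexpansive. For $z,w\in\mathcal R$, the nonincreasing function $d(S_tz,S_tw)$ tends to $d(z,w)$ along $t_k$, so it is constant. This proves (i) and (ii), with $\bar z=Pz$.

On $\mathcal R$, the map $S_t$ preserves distances from $o$ and angles at $o$. It therefore induces an orthogonal map of the span of $\exp_o^{-1}\mathcal R$. These maps form a continuous semigroup, which must be of the form $e^{t\Omega}$. The inclusion $-X(z)\in A(z)$ follows because the graph of $A$ is closed. Differentiating $d^2(S_tz,S_tw)$ gives (3.1). □

Besides (1.1), we consider the explicit method
$$z_{n+1}=\exp_{z_n}\Bigl(-\frac{\sigma_nu_n}{\max\{1,\|u_n\|\}}\Bigr),\qquad u_n\in A(z_n), \tag{3.2}$$
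where $\sigma_n>0$, $\sum\sigma_n=\infty$ and $\sum\sigma_n^2<\infty$.

PROPOSITION 3.4. *Let $\{z_n\}$ be generated either by (1.1) with $\sum\lambda_n^{-1}=\infty$, or by (3.2) on a manifold with curvature bounded below. Then $\{z_n\}$ is bounded and its cluster points lie in $\mathcal R$. If $\mathcal R=A^{-1}(0)$, then $\{z_n\}$ converges to a singularity.*

*Proof.* For every singularity $o$, the sequence $d_n=d(z_n,o)$ converges. For (1.1) this follows from (2.2). For (3.2), monotonicity and the Hessian bound give
$$d_{n+1}^2\leqslant d_n^2+\sigma_n^2\bigl(1+\kappa(d_n+\sigma_n)\bigr).$$
Hence $1+d_{n+1}^2\leqslant(1+C\sigma_n^2)(1+d_n^2)$, which implies convergence. Consequently $\{z_n\}$ is bounded, and it converges if one of its cluster points is a singularity.

Let $\tau_n=1/\lambda_n$ in the first case and $\tau_n=\sigma_n/\max\{1,\|u_n\|\}$ in the second. In both cases $\sum\tau_n=\infty$.

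If $\tau_n\not\to0$, we are in the first case. By (2.2), $\lambda_n\exp^{-1}_{z_{n+1}}z_n\to0$ along a subsequence. Some cluster point is then a singularity, and we are done.

If $\tau_n\to0$, let $c$ be the polygon that passes through $z_n$ at time $T_n=\sum_{j<n}\tau_j$. Suppose that $z_{n_k}\to z$. By Lemma 3.1, a subsequence of $c(T_{n_k}+\cdot)$ converges to a bounded trajectory $c_\infty$ defined on $\mathbb R$. Then $z=S_tc_\infty(-t)$ for all $t>0$, and Proposition 3.3(ii) gives $z\in\mathcal R$. □

## 4. *The flatness of cycles*

In Sections 4 and 5, $L$ is a saddle function that has a saddle point, and $A=A_L$.

LEMMA 4.1. *For $p,w\in\mathcal R$ we have*
$$\Phi(p,w)=\frac{d}{dt}\Big|_{t=0}\tfrac12d^2(S_tp,w). \tag{4.1}$$
*If $o=(x_o,y_o)$ is a saddle point, then*
$$L(x,y_o)=L(x_o,y_o)=L(x_o,y)\qquad\text{for all }(x,y)\in\mathcal R. \tag{4.2}$$

*Proof.* Apply (2.3) to $-X(p)$ and to $-X(w)$. The two left-hand sides add up to zero by (3.1), and so do the two right-hand sides. Both inequalities are therefore equalities, which gives (4.1).

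In particular, $\Phi(o,(x,y))=0$. This number is the sum of the nonnegative terms $L(x_o,y)-L(x_o,y_o)$ and $L(x_o,y_o)-L(x,y_o)$, so both terms vanish. □

THEOREM 4.2. *Let $z\in\mathcal R$, and let $H$ be the closed convex hull of its trajectory. Then $H$ contains a saddle point $o$ such that $\exp_o^{-1}$ preserves distances on $H$ and*
$$S_tz=\exp_o\sum_{j=1}^k\bigl(\cos(\omega_jt)\,a_j+\sin(\omega_jt)\,b_j\bigr). \tag{4.3}$$
*Here $k\geqslant0$, $0<\omega_1<\dots<\omega_k$, and $a_1,b_1,\dots,a_k,b_k$ are nonzero orthogonal vectors with $\|a_j\|=\|b_j\|$. Moreover,*
$$k\leqslant\min\{\rho(M_1),\rho(M_2)\}.$$

*Proof.* *Step 1: the set $H$ is flat.* Consider the functions $h_t=d^2(S_tz,\cdot)-d^2(z,\cdot)$ on $\mathcal R$. By (4.1),
$$h_t-h_s=2\int_s^t\Phi(S_rz,\cdot)\,dr,$$
which is convex for $s\leqslant t$. In particular, $h_s$ is convex. By recurrence, $h_t\to0$ along a sequence tending to infinity, so $-h_s$ is convex too. Thus the trajectory lies in the closed set
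$$D=\{p\in\mathcal R: d^2(p,\cdot)-d^2(z,\cdot)\text{ is affine on }\mathcal R\}.$$

Let $p,q\in D$ and $w\in\mathcal R$. The function $d^2(p,\cdot)-d^2(q,\cdot)$ is affine on the segment from $p$ to $w$, and its gradient at $p$ is $2\exp_p^{-1}q$. Hence
$$d^2(p,w)-d^2(q,w)+d^2(p,q)=2\langle\exp_p^{-1}q,\exp_p^{-1}w\rangle.$$
This is equality in (2.1). By Proposition 2.1, the midpoint $m$ of $p$ and $q$ satisfies
$$d^2(m,w)=\tfrac12d^2(p,w)+\tfrac12d^2(q,w)-\tfrac14d^2(p,q).$$
As $w\in\mathcal R$ was arbitrary, $m\in D$. So $D$ is convex and contains $H$. For every $p\in H$, the map $\exp_p^{-1}$ is thus an isometry of $H$ onto a compact convex subset of $T_pM$.

*Step 2: the motion in $H$.* The maps $S_t$ are commuting affine self-maps of $H$, so they have a common fixed point $o\in H$. Take $\Omega$ from Proposition 3.3(iii). The set $\exp_o^{-1}H$ is the closed convex hull of the curve $e^{t\Omega}\exp_o^{-1}z$. All its points have the same component in $\ker\Omega$, and this component is zero because $o\in H$. Decomposing $\exp_o^{-1}z=\sum a_j$ into eigenvectors of $\Omega^2$, with distinct eigenvalues $-\omega_j^2$, gives (4.3) with $b_j=\Omega a_j/\omega_j$.

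Let $E$ be the span of the $a_j$ and $b_j$. A linear functional on $E$ that is nonnegative along the curve gives a nonnegative trigonometric sum with mean zero, so it vanishes. By separation, $\exp_o^{-1}H$ contains a ball $U$ about the origin of $E$. For $v,v'\in U$, formula (4.1) becomes
$$\Phi(\exp_ov,\exp_ov')=-\langle\Omega v,v'\rangle. \tag{4.4}$$
The right-hand side is a nondegenerate skew-symmetric form on the $2k$-dimensional space $E$. Its isotropic subspaces have dimension at most $k$.

*Step 3: the bound on $k$.* By (4.2), the left-hand side of (4.4) vanishes when $v_1=v_1'=0$. So the kernel of the projection $v\mapsto v_1$ on $E$ is isotropic, and the image has dimension at least $k$.

For $v,v'\in U$ we have
$$d^2(\exp_ov,\exp_ov')=\|v_1-v_1'\|^2+\|v_2-v_2'\|^2.$$
Inequality (2.1) holds in each factor, so it must be an equality in each factor. Thus $\exp_{x_o}$ preserves distances on the projection of $U$, and $k\leqslant\rho(M_1)$. The same argument applies to $M_2$. □

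For any $z\in M$, we call the integer $k$ attached to $\bar z$ the *number of frequencies* of the trajectory of $z$. It is zero exactly when the trajectory converges to a saddle point. The next consequence is a theorem of Poincaré–Bendixson type, valid in every dimension.

COROLLARY 4.3. *Let $L$ be a saddle function with a saddle point. If $M_1$ or $M_2$ has negative sectional curvature, then every trajectory converges to a saddle point or is asymptotic to a periodic trajectory.*

Curvature also restricts the linearization at a saddle point. The following result uses the concavity and convexity of $L$ only near that point.

THEOREM 4.4. *Let $L$ be a saddle function of class $C^4$ and let $o=(x_o,y_o)$ be a saddle point. Suppose that $\nabla A_L(o)$ has $k$ eigenvalues $i\omega$ with $\omega>0$, counted with multiplicity. Then each of $T_{x_o}M_1$ and $T_{y_o}M_2$ contains a $k$-dimensional subspace on which all sectional curvatures vanish.*

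*Proof.* Write
$$\nabla A_L(o)(v,w)=(Pv-Bw,\;B^*v+Qw),$$
where $P$ and $Q$ are positive semidefinite and $B$ is the mixed derivative of $L$. Put $F=\ker P\cap B(\ker Q)$.

The operator $-\nabla A_L(o)$ generates a contraction semigroup, so its imaginary eigenvalues are semisimple. A complex eigenvector $(\xi_1,\xi_2)$ of $\nabla A_L(o)$ for $i\omega$ satisfies
$$P\xi_1=0,\qquad Q\xi_2=0,\qquad -B\xi_2=i\omega\xi_1,\qquad B^*\xi_1=i\omega\xi_2.$$
Thus $\xi_1$ lies in the complexification of $F$, determines $\xi_2$, and satisfies $BB^*\xi_1=\omega^2\xi_1$. It follows that $\dim F\geqslant k$.

Let $v\in\ker P$ and $w\in\ker Q$. Extend $v$ to a field $V$ by parallel transport along the geodesics from $x_o$. The function
$$q(x,y)=-\operatorname{Hess}_xL(x,y)(V,V)$$
is nonnegative and vanishes at $o$, so its Hessian at $o$ is positive semidefinite. The value of this Hessian on $(0,w)$ is $-c$, where
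$$c=\partial_s^2\partial_t^2L(\exp_{x_o}sv,\exp_{y_o}tw)\big|_{s=t=0}.$$
Hence $c\leqslant0$. Interchanging the roles of the variables gives $c\geqslant0$. So $(0,w)$ is in the kernel of the Hessian of $q$.

Put $\varphi(x)=\partial_tL(x,\exp_{y_o}tw)|_{t=0}$. We have just shown that $(\nabla_u\operatorname{Hess}\varphi)(v,v)=0$ for every $u\in T_{x_o}M_1$. By polarization, $\nabla_u\operatorname{Hess}\varphi$ vanishes on $\ker P\times\ker P$. Since $\operatorname{grad}\varphi(x_o)=Bw$, the Ricci identity gives, for $u,v\in\ker P$,
$$\langle R(u,v)Bw,v\rangle=(\nabla_u\operatorname{Hess}\varphi)(v,v)-(\nabla_v\operatorname{Hess}\varphi)(u,v)=0.$$
For $u\in F$ we may choose $w$ with $Bw=u$. So all sectional curvatures vanish on $F$. The argument for $M_2$ is symmetric. □

## 5. *Splitting and convergence*

A flat ball says little about the global geometry of a manifold. Affinity along a complete geodesic is much more restrictive.

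LEMMA 5.1. *Let $L_0$ be any saddle function and let $\eta:\mathbb R\to M_2$ be a geodesic. Suppose that $L_0(x_0,\eta(\cdot))$ is affine for one point $x_0\in M_1$. Then there is an affine function $a$ on $M_1$ such that*
$$L_0(x,\eta(t))=L_0(x,\eta(0))+t\,a(x)\qquad\text{for all }x\in M_1,\ t\in\mathbb R.$$

*Proof.* Given $x$, choose $x'$ so that $x_0$ is the midpoint of $x$ and $x'$. The function
$$t\mapsto L_0(x,\eta(t))+L_0(x',\eta(t))-2L_0(x_0,\eta(t))$$
is convex and nonpositive on $\mathbb R$, so it is constant. Its first two terms are convex and have an affine sum, so each is affine.

Let $a(x)$ be the slope of the first term. For $t\neq0$, the function $|t|^{-1}L_0(\cdot,\eta(0))+\operatorname{sign}(t)\,a$ is concave. Letting $t\to\pm\infty$ shows that both $a$ and $-a$ are concave. □

We now consider saddle functions of the form
$$L(x,y)=L_0(x,y)-f(x)+g(y), \tag{5.1}$$
where $L_0$ is a saddle function and $f,g$ are finite convex functions.

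PROPOSITION 5.2. *Let $L$ be as in (5.1), let $z\in\mathcal R$, and take $o$, $E$ and $k$ from Theorem 4.2 and its proof. If $t\mapsto L_0(x_o,\exp_{y_o}tv_2)$ is affine on $\mathbb R$ for every $v\in E$, then $k\leqslant e(M_1)$.*

*Proof.* For $v\in E$, let $a_v$ be the affine function that Lemma 5.1 attaches to the geodesic $\exp_{y_o}tv_2$. Suppose that $\exp_ov\in H$, and put $y=\exp_{y_o}v_2$. Then
$$L(x,y)-L(x,y_o)=a_v(x)+g(y)-g(y_o)\qquad\text{for all }x\in M_1.$$
By (4.2), the left-hand side vanishes at $x=x_o$. Hence
$$L(x,y)-L(x,y_o)=a_v(x)-a_v(x_o). \tag{5.2}$$

The vectors $\alpha_v=\operatorname{grad}a_v(x_o)$ lie in a fixed subspace $T^0$ of dimension $e(M_1)$. By (4.2) and (5.2),
$$\Phi(\exp_ov,\exp_ov')=\langle\alpha_{v'},v_1\rangle-\langle\alpha_v,v_1'\rangle\qquad\text{for all }v,v'\in U.$$
Therefore the subspace $\{v\in E:v_1\perp T^0\}$ is isotropic for the form (4.4). Its dimension is at least $2k-e(M_1)$ and at most $k$. □

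Replacing $L$ by $(y,x)\mapsto-L(x,y)$ gives the corresponding statements with the two manifolds interchanged.

DEFINITION 5.3. The *sections* of a saddle function are the functions $t\mapsto L(\gamma(t),y)$ and $t\mapsto L(x,\eta(t))$, where $\gamma$ and $\eta$ are geodesics. A saddle function has the *continuation property* if every section that is affine on a nontrivial interval is affine on $\mathbb R$.

Every real analytic saddle function on real analytic Hadamard manifolds has this property. We can now prove the main theorem.

THEOREM 5.4. *Let $L$ be as in (5.1), where $L_0$ has the continuation property, and suppose that $L$ has a saddle point. Then every trajectory has at most*
$$\min\{e(M_1),e(M_2)\}$$
*frequencies. If $L=L_0$ is differentiable, then the recurrent trajectories move only in the Euclidean factors.*

*Proof.* Let $z\in\mathcal R$ and $v\in U$. By (4.2), the sum of the convex functions $L_0(x_o,\exp_{y_o}tv_2)$ and $g(\exp_{y_o}tv_2)$ is constant for $0\leqslant t\leqslant1$. The first of them is thus affine on $[0,1]$, and hence on $\mathbb R$. By scaling, this holds for all $v\in E$. Proposition 5.2 gives $k\leqslant e(M_1)$, and by symmetry $k\leqslant e(M_2)$.

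Now suppose that $L=L_0$ is differentiable, and write $z=(x,y)=\exp_ov$. By (4.2), $x$ maximizes $L(\cdot,y_o)$. Differentiating (5.2) gives
$$X_1(z)=\operatorname{grad}_xL(x,y)=\operatorname{grad}a_v(x),$$
which is tangent to the Euclidean factor of $M_1$. The component $X_2(z)$ is treated in the same way. □

COROLLARY 5.5. *For real analytic Hadamard manifolds $M_1$ and $M_2$, the following statements are equivalent.*

(i) *At least one of $M_1$ and $M_2$ has no Euclidean factor.*

(ii) *For every analytic saddle function with a saddle point, all trajectories converge to saddle points.*

(iii) *For every such function, each sequence (1.1) with $\sum\lambda_n^{-1}=\infty$ converges to a saddle point.*

*If both manifolds have curvature bounded below, these are also equivalent to the following.*

(iv) *For every such function, each sequence (3.2) converges to a saddle point.*

*Proof.* Under (i), Theorem 5.4 gives $\mathcal R=A_L^{-1}(0)$. The other statements then follow from Propositions 3.3 and 3.4.

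If (i) fails, let $s$ and $t$ be Euclidean coordinates on $M_1$ and $M_2$, and take $L=st$. Its saddle points are given by $s=t=0$. The quantity $s^2+t^2$ is constant along trajectories and nondecreasing along (3.2). One step of (1.1) divides it by $1+\lambda_n^{-2}$. For $\lambda_n=n+1$, it therefore stays away from zero unless it vanishes initially. □

Without the continuation property, cycles may exist, but their size is limited.

THEOREM 5.6. *Suppose that $M_1$ or $M_2$ has no Euclidean factor. Let $L$ be any saddle function whose set of saddle points is nonempty and bounded. Then $\mathcal R$ is compact, so the semigroup has a compact global attractor.*

*Proof.* Assume that $\mathcal R$ is unbounded. Then the vectors $a_j$ in (4.3) can be arbitrarily long. The time average of $e^{t\Omega}\exp_o^{-1}z$ with the weight $1+\cos(\omega_jt)$ is $a_j/2$. By convexity and invariance, $H$ therefore contains a flat disc with centre $o$ and radius $\|a_j\|/2$, which $S_t$ rotates with angular speed $\omega_j$.

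We thus have rotating flat discs whose radii tend to infinity and whose centres are saddle points. Their angular speeds are bounded, since $A_L$ is bounded within distance one of the set of saddle points. Pass to a limit of the centres, tangent planes and speeds. This gives a complete flat plane $\exp_oE\subset\mathcal R$, which $S_t$ rotates about a saddle point $o$. The limiting speed is nonzero, because otherwise the whole plane would consist of saddle points.

By (4.2), $L(x_o,\exp_{y_o}tv_2)$ is constant on $\mathbb R$ for every $v\in E$. Apply Proposition 5.2 with $L_0=L$ to a point $z\neq o$ of the plane. It gives $e(M_1)\geqslant1$. By symmetry $e(M_2)\geqslant1$, contrary to the hypothesis. Finally, $\mathcal R$ attracts bounded sets by Proposition 3.3(ii). □

## 6. *Monotone vector fields on symmetric spaces*

Killing fields are monotone, so a general monotone field can cycle in negative curvature. On symmetric spaces of noncompact type, Killing fields turn out to be the only source of cycles for analytic fields. The main point is that a complete flat plane cannot be rotated. We use the structure theory in [**12**], writing $M=G/K$, $\mathfrak g=\mathfrak k\oplus\mathfrak p$ and $\mathfrak p=T_oM$.

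LEMMA 6.1. *Let $M$ be a symmetric space of noncompact type and let $A$ be a monotone vector field with domain $M$. Let $\Omega$ be a skew-symmetric operator on an abelian two-dimensional subspace $E\subset\mathfrak p$. If*
$$-\frac{d}{dt}\Big|_{t=0}\exp_o(e^{t\Omega}w)\in A(\exp_ow)\qquad\text{for all }w\in E,$$
*then $\Omega=0$.*

*Proof.* Choose a maximal abelian subspace $\mathfrak a\supset E$ and a root $\alpha$ that does not vanish identically on $E$. The flat $\exp_o\mathfrak a$ lies in a totally geodesic product $\ker\alpha\times\mathbb H$, where $\mathbb H$ is a hyperbolic plane. In this product, the flat is $\ker\alpha\times\gamma(\mathbb R)$, for a unit speed geodesic $\gamma$ with $o=(0,\gamma(0))$. Let $\sigma(w)$ be the coordinate of $w\in\mathfrak a$ along $\gamma$.

Take $q\in\mathbb H\setminus\gamma(\mathbb R)$ whose nearest point on $\gamma$ is $\gamma(0)$. Put $z=(0,q)$ and $h(s)=d(q,\gamma(s))$. Then
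$$d^2(z,\exp_ow)=\|w\|^2+\psi(\sigma(w)),\qquad\text{where }\psi(s)=h(s)^2-s^2.$$
The function $\psi$ is smooth and even. It is not constant, since $h(s)-|s|$ has a positive limit at infinity.

Fix $u\in A(z)$. Monotonicity between $z$ and $\exp_ow$ gives
$$\tfrac12\psi'(\sigma(w))\,\sigma(\Omega w)\leqslant-\langle u,\exp_z^{-1}\exp_ow\rangle .$$
Add this to the same inequality for $-w$. The components in $\ker\alpha$ cancel on the right, and we obtain
$$\psi'(\sigma(w))\,\sigma(\Omega w)\leqslant2\|u\|\,h(\sigma(w))\qquad\text{for all }w\in E. \tag{6.1}$$

Choose $w_0\in E$ with $\psi'(\sigma(w_0))\neq0$, and a nonzero $v\in E$ with $\sigma(v)=0$. If $\Omega\neq0$, then $\sigma(\Omega v)\neq0$. Along the line $w_0+\mathbb Rv$, the left-hand side of (6.1) is then unbounded above, while the right-hand side is constant. This is impossible. □

THEOREM 6.2. *Let $M$ be a symmetric space of noncompact type, and let $A$ be a real analytic monotone vector field on $M$ with a singularity $o$. Then $\mathcal R$ is a complete totally geodesic submanifold, on which $A$ coincides with a Killing field of $M$. If, in addition,*
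$$\lim_{d(z,o)\to\infty}\frac{\log(1+\|A(z)\|)}{d(z,o)}=0, \tag{6.2}$$
*then every trajectory converges to a singularity. So does every sequence (1.1) with $\sum\lambda_n^{-1}=\infty$, and every sequence (3.2).*

*Proof.* By [**9**, Theorem 1.6], $\mathcal R$ is the closure of a connected totally geodesic submanifold. Since $M$ is symmetric, that submanifold is open in a complete totally geodesic submanifold $N$.

On this open subset, $X=-A$ is tangent to $N$ and satisfies (3.1). By analyticity, both properties hold on all of $N$. So $X|_N$ is a Killing field that vanishes at $o$. All its orbits are recurrent, and hence $\mathcal R=N$.

Write $T_oN=\mathfrak p_0\oplus\mathfrak p_1$, where $\mathfrak p_0$ is tangent to the Euclidean factor of $N$. The operator $\Omega$ of Proposition 3.3 preserves both summands. Lemma 6.1, applied to its invariant planes in $\mathfrak p_0$, shows that $\Omega=0$ on $\mathfrak p_0$.

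The other factor of $N$ is of noncompact type. So $\Omega=\operatorname{ad}Z$ on $\mathfrak p_1$ for some $Z\in[\mathfrak p_1,\mathfrak p_1]\subset\mathfrak k$ (see [**12**, Theorem V.4.1]). Since $[Z,\mathfrak p_0]=0$, the Killing field generated by $Z$ agrees with $X$ on $N$.

Suppose that $[Z,v]\neq0$ for some $v\in T_oN$. Then
$$\|A(\exp_osv)\|=\|\sinh(s\operatorname{ad}v)Z\|.$$
This grows exponentially in $s$, because $\operatorname{ad}v$ is diagonalizable with real eigenvalues. So (6.2) forces $\Omega=0$, that is, $\mathcal R=A^{-1}(0)$. Propositions 3.3 and 3.4 complete the proof. □

## 7. *Applications and examples*

### 7.1. *Rates of convergence*

For $L(x,y)=xy$, explicit descent–ascent diverges for every constant step. The next result shows how this changes when there are no Euclidean factors.

THEOREM 7.1. *Suppose that $e(M_1)=e(M_2)=0$, and let $L$ be a saddle function whose set $\Sigma$ of saddle points is nonempty.*

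(i) *If the manifolds and $L$ are real analytic, then each trajectory satisfies $d(z(t),z_\infty)=O(t^{-\beta})$ for some $z_\infty\in\Sigma$ and $\beta>0$.*

(ii) *Suppose that $L$ is $C^2$ and that the second derivative of each section vanishes either everywhere or nowhere. Then, for each $z_0$ and all sufficiently small $\tau>0$, the sequence $z_{n+1}=\exp_{z_n}(-\tau A_L(z_n))$ converges linearly to a saddle point.*

The hypothesis in (ii) holds, for instance, if $L$ is $C^3$ and each section $\phi$ satisfies a bound $|\phi'''|\leqslant C|\phi''|$.

*Proof.* In both cases $L$ has the continuation property. Fix $o\in\Sigma$ and put $\Gamma=\Phi(o,\cdot)\geqslant0$. This function vanishes on $\Sigma$.

Conversely, suppose that $\Gamma(z)=0$, where $z=(x,y)$. Then $L(x_o,\cdot)$ is constant on the segment from $y_o$ to $y$, and hence on the whole geodesic. Since $M_1$ has no nonconstant affine function, Lemma 5.1 gives $L(\cdot,y)=L(\cdot,y_o)$. Similarly $L(x,\cdot)=L(x_o,\cdot)$. Thus $\Phi(z,\cdot)=\Gamma$ and $z\in\Sigma$.

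So $\Gamma$ does not depend on $o$, and its zero set is $\Sigma$. Put $\delta=d(\cdot,\Sigma)$.

(i) On a closed ball that contains the trajectory, the Łojasiewicz inequality [**4**] gives $\Gamma\geqslant c\delta^\theta$ for some $c>0$ and $\theta>2$. Using (2.3) with the nearest point of $\Sigma$, we get
$$\frac{d}{dt}\,\tfrac12\delta^2(z(t))\leqslant-c\,\delta^\theta(z(t))$$
almost everywhere. Hence $\delta(z(t))=O(t^{-1/(\theta-2)})$. Distances to points of $\Sigma$ are nonincreasing, so $d(z(t),z_\infty)\leqslant2\delta(z(t))$.

(ii) We first show that $\Gamma\geqslant c\delta^2$ on each bounded set. Otherwise, there is a bounded sequence $w_n\notin\Sigma$ with $\Gamma(w_n)/\delta^2(w_n)\to0$, and then $\delta(w_n)\to0$. Let $p_n$ be the nearest point of $\Sigma$ to $w_n$, and let $v_n$ be the unit direction from $p_n$ to $w_n$. We may assume that $(p_n,v_n)\to(p,v)$.

Taylor's formula gives $\operatorname{Hess}\Gamma(p)(v,v)=0$. Along $\exp_ptv$, the function $\Gamma$ is a convex section minus a concave section, and both have zero second derivative at $t=0$. By hypothesis both are affine, so $q=\exp_pv\in\Sigma$. The projection inequality $\langle v_n,\exp_{p_n}^{-1}q\rangle\leqslant0$ now gives $\|v\|^2\leqslant0$, which is absurd.

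Let $B$ be a closed ball about $o$ that contains $z_0$. On $B$ we have $\|A_L\|\leqslant C\delta$. For $z\in B$, $p\in\Sigma\cap B$ and small $\tau$, Taylor's formula and (2.3) give
$$d^2\bigl(\exp_z(-\tau A_L(z)),p\bigr)\leqslant d^2(z,p)-2\tau\Gamma(z)+C'\tau^2\delta^2(z)\leqslant d^2(z,p)-c\tau\delta^2(z).$$
Taking $p=o$ shows that the iterates stay in $B$. The nearest point of $\Sigma$ to $z_n$ also lies in $B$, and taking it as $p$ gives $\delta^2(z_{n+1})\leqslant(1-c\tau)\delta^2(z_n)$. The step lengths therefore decay geometrically. □

### 7.2. *Positive definite matrices*

Let $\mathcal P_n$ be the manifold of positive definite $n\times n$ matrices with the affine-invariant metric. It has $\rho(\mathcal P_n)=n$ and $e(\mathcal P_n)=1$, the Euclidean coordinate being a multiple of $\log\det$.

Let $L$ be an analytic saddle function on $\mathcal P_n\times\mathcal P_m$ with a saddle point. By Theorem 5.4, each trajectory either converges or is asymptotic to a periodic orbit along which both matrices change only by scalar factors. If one variable is instead restricted to matrices of determinant one and size at least two, and the restricted problem has a saddle point, then Corollary 5.5 excludes cycling altogether.

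### 7.3. *Sharpness of the results*

EXAMPLE 7.2 (Smooth cycles exist on every pair of manifolds). Let $\gamma$ and $\eta$ be unit speed geodesics in $M_1$ and $M_2$. Choose a smooth, convex, nondecreasing function $\theta$ that is constant near $0$ and satisfies $\theta(r)=r$ for $r\geqslant1/2$. The functions
$$\varphi_\pm=\theta(d(\cdot,\gamma(\mp1)))-1,\qquad\psi_\pm=\theta(d(\cdot,\eta(\mp1)))-1$$
are smooth and convex. Put $a=(\varphi_+-\varphi_-)/2$ and $b=(\psi_+-\psi_-)/2$. Since $|a|\leqslant1$ and $|b|\leqslant1$,
$$L(x,y)=a(x)b(y)-\tfrac12(\varphi_++\varphi_-)(x)+\tfrac12(\psi_++\psi_-)(y)$$
is a smooth Lipschitz saddle function. For $|s|,|t|\leqslant1/2$ we have
$$A_L(\gamma(s),\eta(t))=(-t\gamma'(s),\,s\eta'(t)).$$
Small circles in the $(s,t)$-plane are therefore periodic trajectories. So analyticity cannot be replaced by smoothness in Corollary 5.5 or in Theorem 6.2.

EXAMPLE 7.3 (The bound in Theorem 4.2 is attained). Let $k=\min\{\rho(M_1),\rho(M_2)\}$, and identify flat balls $D_i\subset M_i$ with a ball of radius $r$ about the origin of $\mathbb R^k$. Take $B=\operatorname{diag}(\omega_1,\dots,\omega_k)$ with distinct positive entries, and $C\geqslant r\|B\|$. Put
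$$L(x,y)=\max_{u\in D_1}\min_{v\in D_2}\bigl(\langle Bu,v\rangle-Cd(x,u)+Cd(y,v)\bigr).$$
The distance is jointly convex, so $L$ is a saddle function. If $x\in D_1$, the maximum is attained at $u=x$. If $y\in D_2$, the minimum is attained at $v=y$. Together with (2.1), this gives $(-By,Bx)\in A_L(x,y)$ in the relative interior of $D_1\times D_2$. Small solutions of $x'=By$, $y'=-Bx$ are thus trajectories, and some of them have $k$ frequencies. Bilinear functions of the Euclidean coordinates show likewise that the bound in Theorem 5.4 is attained.

EXAMPLE 7.4 (The global hypotheses are needed). Let $\eta$ be a unit speed geodesic in the hyperbolic plane $\mathbb H$, and let $b_\pm$ be the Busemann functions with $b_\pm(\eta(t))=\pm t$. The Lagrangian
$$L(x,y)=b_-(y)+x\,b_+(y)$$
is analytic on $\mathbb R\times\mathbb H$ and concave–convex for $x\geqslant0$. Its descent–ascent field is tangent to $\mathbb R\times\eta(\mathbb R)$, where $L=(x-1)t$. It therefore has periodic orbits about $(1,\eta(0))$, although $e(\mathbb H)=0$. Finally, a rotation field of $\mathbb H$ shows that the growth condition (6.2) cannot be omitted.
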